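# How many optimal trajectories keep a multicriteria minimin problem stable?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a stable multicriteria minimin problem every non-optimal trajectory stays dominated under small perturbations, but the optimal trajectory that dominates it may depend on the perturbation. We ask how many optimal trajectories are needed for this purpose when there are $n$ criteria. For the bases of a matroid the worst-case number is exactly $\binom{n}{\lfloor n/2\rfloor}$ under the lexicographic principle, and lies between $3.22^n$ and $4^n$ for large $n$ under the Pareto principle. For the common bases of two matroids it equals 4 when $n=2$. When $n\ge3$, it is bounded in terms of $n$ under the lexicographic principle and unbounded under the Pareto principle. For three matroids it is unbounded already when $n=2$. The main tool is a Helly-type theorem for directed cycles, which extends a theorem of Kosaraju from one vertex to any fixed number of vertices. Its proof gives no explicit constants beyond the first case.

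**Keywords:** minimin criteria, stability analysis, Pareto set, lexicographic set, matroid intersection, Helly-type theorem.

## 1. Introduction

A discrete optimization problem is called stable if small errors in its data cannot create new optimal solutions. For linear criteria and the Pareto principle, stability has a simple explanation: each inefficient solution is worse in all criteria than some efficient one (see, e.g., Sergienko and Shilo, 2003). That single efficient solution dominates it under every small perturbation.

Minimin criteria behave differently. Stability conditions for them were found by Emelichev and Kuzmin (2008) and by Emelichev, Karelkina and Kuzmin (2012); for broader classes of criteria see Kuzmin, Nikulin and Mäkelä (2017). In Theorems 1 and 6 of Emelichev et al. (2012), the dominating trajectory is chosen *after* a vector of tied elements has been chosen. Hence a non-optimal trajectory may be kept out only by a whole group of optimal ones, which we call its guards. These theorems bound the size of the group by the number of such vectors, and this number grows with the ground set.

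We ask how large the group really has to be, and in particular whether its size is bounded in terms of the number $n$ of criteria alone. To our knowledge this question has not been considered. We study it when the trajectories are the common bases of one, two or three matroids. The first class contains spanning trees, and the second contains assignments and arborescences. The worst-case numbers of guards are as follows.

| Trajectories | Lexicographic principle | Pareto principle |
|---|---|---|
| one matroid | $\binom{n}{\lfloor n/2\rfloor}$ | between $3.22^n$ and $4^n$ for large $n$ |
| two matroids, $n=2$ | 4 | 4 |
| two matroids, $n\ge3$ | bounded for each $n$ | unbounded |
| three matroids, $n\ge2$ | unbounded | unbounded |

The upper bounds for one matroid use the inequality of Bollobás (1965), in the way familiar from representative families (Monien, 1985).

The case of two matroids needs a new fact about digraphs. Kosaraju (1977) proved that if every three directed cycles have a common vertex, then all of them do. We show that for each $q$ there is a number $h(q)$ such that, if every $h(q)$ directed cycles can be met by $q$ vertices, then all of them can. This remains true for the cycles through a prescribed set, and when the $q$ vertices must be taken from $q$ prescribed sets. The known results of Erdős–Pósa type (Reed et al., 1996; Kawarabayashi et al., 2013; see also Bowler et al., 2024) bound the size of a hitting set by packing parameters. They do not suffice here, because we need the same $q$ in the hypothesis and in the conclusion.

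## 2. Basic definitions and notations

We follow the notation of Emelichev et al. (2012). Let $N_m=\{1,\dots,m\}$, let $T$ be a family of nonempty subsets of $N_m$ (trajectories), and let $A=[a_{ij}]\in\mathbf R^{n\times m}$. The criteria
$$f_i(t,A)=\min_{j\in t}a_{ij},\qquad i\in N_n,$$
are minimized, and $f=(f_1,\dots,f_n)$.

The letter $M$ stands for $P$ (the Pareto principle) or $L$ (the lexicographic principle). The set of optimal trajectories is $M^n(A)$, and the problem of finding it is $Z^n_M(A)$. We put $L^n_0(A)=T$ and let $L^n_i(A)$ be the set of minimizers of $f_i$ on $L^n_{i-1}(A)$, so that $L^n(A)=L^n_n(A)$.

Let $\Omega(\varepsilon)$ be the set of $n\times m$ matrices with all entries of absolute value less than $\varepsilon$. The problem is *stable* ($S_1$-stable in the cited paper) if
$$\exists\varepsilon>0\ \ \forall A'\in\Omega(\varepsilon)\quad \big(M^n(A+A')\subseteq M^n(A)\big).$$

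Let $t\notin M^n(A)$. A set $G\subseteq M^n(A)$ *guards* $t$ if there is $\varepsilon>0$ such that, for every $A'\in\Omega(\varepsilon)$, some member of $G$ dominates $t$ in the problem $Z^n_M(A+A')$. In a finite problem every non-optimal trajectory is dominated by an optimal one. Therefore the problem is stable if and only if $M^n(A)$ guards every non-optimal trajectory.

Let $\gamma(t)$ be the least size of a set guarding $t$. We denote by $g^k_M(n)$ the supremum of $\gamma(t)$ over all non-optimal trajectories of all stable problems $Z^n_M(A)$ in which $T$ is the family of common bases of $k$ matroids. The number $m$ is not restricted.

Put
$$N_i(t)=\{j\in t:\ a_{ij}=f_i(t,A)\},\qquad B(t)=N_1(t)\times\dots\times N_n(t),$$
and let $q(t)$ be the largest $i\ge0$ with $t\in L^n_i(A)$. For an optimal trajectory $t^*$ dominating $t$, put
$$I(t,t^*)=\begin{cases}\{i:\ f_i(t,A)=f_i(t^*,A)\},&M=P,\\ \{1,\dots,q(t)\},&M=L.\end{cases}$$
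In both cases $I(t,t^*)\ne N_n$. Such a trajectory $t^*$ *covers* $v\in B(t)$ if $v_i\in t^*$ for all $i\in I(t,t^*)$.

The first property is the argument of Theorems 1 and 6 of Emelichev et al. (2012), applied to a given set $G$.

**Property 1.** *A set $G\subseteq M^n(A)$ guards $t\notin M^n(A)$ if and only if every $v\in B(t)$ is covered by a member of $G$.*

*Proof.* We consider only perturbations that preserve all strict inequalities between entries of $A$.

Necessity. Given $v\in B(t)$, subtract a small $\alpha>0$ from each entry $a_{iv_i}$. Let $t^*\in G$ dominate $t$ in the perturbed problem. After the perturbation, $t$ is strictly better than $t^*$ in criterion $i$ in two situations: if $f_i(t,A)<f_i(t^*,A)$, and if these values are equal and $v_i\notin t^*$. For $M=P$ neither situation can occur. For $M=L$, the trajectory $t$ is at least as good as $t^*$ in each of the first $q(t)$ perturbed criteria, so the second situation cannot occur for $i\le q(t)$. In both cases $t^*$ covers $v$.

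Sufficiency. Given $A'$, choose $v_i\in t$ attaining $f_i(t,A+A')$ for each $i$. Then $v\in B(t)$. Let $t^*\in G$ cover $v$. After the perturbation, $t^*$ is no worse than $t$ in the criteria of $I(t,t^*)$. It is strictly better in all other criteria if $M=P$, and in criterion $q(t)+1$ if $M=L$. ∎

**Property 2.** *The numbers $g^k_M(n)$ are nondecreasing in $n$.*

*Proof.* Add a new element as a coloop of each matroid, and give it large entries in the old rows. Add a last row with 0 at this element and 1 elsewhere. Under small perturbations the new criterion is constant on $T$, and the new element does not affect the old criteria. ∎

**Property 3** (Bollobás, 1965). *Let $X_a,Y_a$, $a\in N_s$, be sets with $|X_a|\le q$ and $|Y_a|\le p$, such that $X_a\cap Y_b=\emptyset$ if and only if $a=b$. Then $s\le\binom{p+q}{q}$.*

Now let $T$ be the family of common bases of two matroids, and let $t\in T$. The exchange digraph $D_t$ has vertex set $N_m$. For $y\in t$ and $x\notin t$, it has the arc $(y,x)$ if $t-y+x$ is a base of the first matroid, and the arc $(x,y)$ if $t-y+x$ is a base of the second.

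**Property 4.** *Let $C\subseteq N_m$ and $x\in C\setminus t$. There is $t'\in T$ with $x\in t'$ and $t\triangle t'\subseteq C$ if and only if $D_t$ has a directed cycle through $x$ with all its vertices in $C$.*

*Proof.* We use the optimality criterion for weighted matroid intersection (see Schrijver, 2003, Section 41.3). It states that a common base $t$ has maximum weight $w$ if and only if no directed cycle of $D_t$, with vertex set $K$, satisfies $w(K\setminus t)>w(K\cap t)$. In both matroids contract $t\setminus C$ and delete the other elements outside $C$. The exchange digraph of $t\cap C$ is then the subgraph of $D_t$ induced by $C$. Apply the criterion with weight 1 on $x$ and 0 elsewhere. ∎

## 3. A Helly-type theorem for directed cycles

All paths, walks and cycles are directed. Suppose that some arcs of a digraph are red. We call a cycle or a walk *red* if it contains at least one red arc. A cycle *avoids* a vector of arcs if it contains none of its entries.

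**Theorem 1.** *For every $q\ge0$ there is a positive integer $h(q)$ with the following property. Let $V_1,\dots,V_q$ be nonempty sets of non-red arcs of a finite digraph. If every $v\in V_1\times\dots\times V_q$ is avoided by a red cycle, then there is a family of at most $h(q)$ red cycles such that every such $v$ is avoided by one of them. One can take $h(1)=4$.*

Thus, when the red cycles cannot be destroyed by deleting one arc from each $V_i$, a bounded number of them already shows this.

*Proof.* Clearly $h(0)=1$ works.

Let $q=1$. Take a red arc $(b,a)$ that lies on a cycle, and let $K$ be the set of arcs of $V_1$ that lie on all paths from $a$ to $b$. Give capacity 1 to the arcs of $V_1\setminus K$ and capacity 2 to all other arcs. By the max-flow min-cut theorem, two paths from $a$ to $b$ have no common arc in $V_1\setminus K$ (cf. Ahi et al., 2025, Theorem 4.1). They give two red cycles.

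For $e\in K$ let $S_e$ be the set of vertices reachable from $a$ without using $e$. The only arc leaving $S_e$ is $e$, and these sets increase in the order in which $K$ is met along a path from $a$ to $b$. A cycle contains $e$ if and only if it meets both $S_e$ and its complement. Hence every cycle meets $K$ in an interval of this order. No arc of $K$ lies on all red cycles. By the Helly property of intervals, some two red cycles have no common arc in $K$. These four cycles suffice.

Now let $q\ge2$. Suppose that the theorem holds for all smaller values but fails for $q$.

*Step 1: a limit digraph.* For each $s$ take an instance that satisfies the hypothesis and needs more than $s$ cycles. Let $D,V_1,\dots,V_q$ be a nonprincipal ultraproduct of these instances. All sets of arcs or vertices, paths, walks and cycles below are internal, that is, ultraproducts of the corresponding finite objects.

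By Łoś's theorem, the max-flow min-cut theorem and the induction hypothesis hold in $D$. Also, a nonempty internal subset of a path has a first element, and a nonempty internal family of sets closed under union and intersection has a least and a greatest member. The notions "small", "left" and "right" introduced below are not internal, and we never apply these principles to them.

Every $v\in V_1\times\dots\times V_q$ is avoided by a red cycle of $D$, but no finite family of red cycles serves for all $v$. So for every finite family of red cycles some $v$ meets all its members. By compactness, there are ultrafilters $U_1,\dots,U_q$ on the Boolean algebra of internal arc sets, with $V_i\in U_i$, such that
$$\text{the arc set of every red cycle belongs to some }U_i.\tag{1}$$
Indeed, each red cycle imposes a closed condition on the product of the Stone spaces of $V_1,\dots,V_q$, and any finitely many of these conditions are satisfied by principal ultrafilters.

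Call an arc set *small* if it belongs to no $U_i$. Subsets and finite unions of small sets are small. By (1), no red closed walk is small.

We claim the following.

> (2) For every nonempty $J\subseteq N_q$ and any arcs $v_j\in V_j$, $j\in J$, some red cycle avoids these arcs and belongs to no $U_k$ with $k\notin J$.

To see this, detach the arcs $v_j$ from $D$, keeping them as isolated arcs, and apply the induction hypothesis to the sets $V_k$, $k\notin J$. We obtain a finite family of red cycles. Suppose that each member belongs to some $U_k$, $k\notin J$. For each such $k$, choose $v_k\in V_k$ lying on all members that belong to $U_k$. No member avoids this vector, a contradiction. This proves (2).

Apply (2) with $J=\{i\}$. Together with (1), it shows that $U_i$ contains no one-element set, and that some red cycle $C_i$ belongs to $U_i$ and to no other $U_k$. Let $Q_i$ be the path obtained from $C_i$ by deleting a red arc. Then $Q_i\in U_i$.

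Call a vertex of $Q_i$ *left* if the part of $Q_i$ after it belongs to $U_i$, and *right* otherwise. The first vertex is left, the last is right, and left vertices precede right ones. Since single arcs are small, the two ends of an arc of $Q_i$ are on the same side, so we may also speak of left and right arcs. In particular, the predecessor of a right vertex is right.

A subpath of $Q_i$ with both ends on the same side is small. So is the part of $C_i$ leading from a right vertex to a left vertex. If $W\subseteq Q_i$ and $W\in U_i$, then the first arc of $W$ is left.

*Step 2: choice of $J$.* Write $x\Rightarrow y$ if there is a small path from $x$ to $y$. Write $i\to j$ if every left vertex $x$ of $Q_i$ satisfies $x\Rightarrow y$ for some left vertex $y$ of $Q_j$. This relation is reflexive and transitive. Hence there is a nonempty $J\subseteq N_q$ such that $i\to j$ for all $i,j\in J$, while $j\to k$ fails for all $j\in J$, $k\notin J$.

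For $j\in J$ choose a left vertex $l_j$ of $Q_j$ so late that:

- $o_i\Rightarrow l_j$ for every $i\in J$, where $o_i$ is the first vertex of $Q_i$;
- no small path leads from $l_j$ to a left vertex of $Q_k$, $k\notin J$.

Then no small path leads from $l_j$ to any vertex of $C_k$, $k\notin J$. Nor does one lead to the last vertex of $Q_i$, $i\in J$, since together with the deleted red arc and $o_i\Rightarrow l_j$ it would give a small red closed walk.

Let $X=\{l_j:j\in J\}$. Let $Y$ consist of the last vertices of the paths $Q_j$, $j\in J$, and all vertices of the cycles $C_k$, $k\notin J$. No path from $X$ to $Y$ is small. When such a path is stopped at its first vertex in $Y$, it has no arc of any $C_k$, $k\notin J$. Consequently,
$$\text{every path from }X\text{ to }Y\text{ belongs to some }U_j,\ j\in J.\tag{3}$$

From now on, for $j\in J$, let $Q_j$ start at $l_j$, and replace $V_j$ by the set of its arcs that lie on $Q_j$ and on no $C_i$, $i\ne j$. We still have $V_j\in U_j$.

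*Step 3: cuts.* By a *cut* we mean a vertex set $S$ with $X\subseteq S$ and $S\cap Y=\emptyset$ that is left by exactly $|J|$ arcs, one arc $v_j(S)\in V_j$ for each $j\in J$. The path $Q_j$ leaves a cut only once, so its part in $S$ is the initial segment ending at the tail of $v_j(S)$. It follows that cuts are closed under union and intersection. It also follows that, for any cuts $S$ and $S'$,
$$\text{no arc goes from }S\setminus S'\text{ to }S'\setminus S,\tag{4}$$
since such an arc would lie on some $Q_j$ and enter $S'$.

We claim that for any sets $W_j\subseteq V_j$ with $W_j\in U_j$, $j\in J$, some cut has $v_j(S)\in W_j$ for all $j\in J$. By (3), among any $|J|+1$ paths from $X$ to $Y$, two belong to the same $U_j$, and so share an arc of $W_j$. Give capacity 1 to the arcs of $\bigcup W_j$ and infinite capacity to the others. The max-flow min-cut theorem gives a set $S\supseteq X$, disjoint from $Y$, that is left by at most $|J|$ arcs, all in $\bigcup W_j$. The path $Q_j$ must leave $S$, and it can do so only through $W_j$. This proves the claim.

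Put $\rho(S)=\{j\in J:\ v_j(S)\text{ is right}\}$. The map $\rho$ preserves finite unions and intersections.

Consider all cuts satisfying the claim for given sets $W_j$. For each $j$, the arcs $v_j(S)$ of these cuts form a member of $U_j$, since otherwise we could remove them from $W_j$ and apply the claim again. So they include both left and right arcs. Therefore the least of these cuts has $\rho=\emptyset$, and the greatest has $\rho=J$.

Taking $W_j$ beyond a given left vertex of $Q_j$, we see that this vertex lies in a cut with $\rho=\emptyset$. Also,
$$\text{every walk inside a cut with }\rho=\emptyset\text{ is small.}\tag{5}$$
Indeed, such a walk misses each $C_k$, $k\notin J$, and the part of each $Q_j$, $j\in J$, after a left arc.

*Step 4: chains of cuts.* For $i,j\in J$ write $i\preceq j$ if every set $\rho(S)$ that contains $j$ also contains $i$. Join two indices when they are comparable, and let $J_1,\dots,J_d$ be the components of the resulting graph.

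The set $\{i:i\preceq j\}$ is an intersection of values of $\rho$, and each $J_a$ is a union of such sets. Hence there are cuts $S_a$ with $\rho(S_a)=J_a$, $a\in N_d$. Take a cut $S_0$ with $\rho(S_0)=\emptyset$ containing all $S_a\cap S_b$, $a\ne b$, and replace each $S_a$ by $S_a\cup S_0$. The sets $S_a\setminus S_0$ are now pairwise disjoint, and by (4) no arc joins two of them.

For a vertex $x$ of $Q_j$, let $S[x]$ be the least cut containing $x$, or the greatest cut if no cut contains $x$. This is an internal nondecreasing function of $x$. If $x$ is left then $\rho(S[x])=\emptyset$, and if $x$ is right then $j\in\rho(S[x])$.

Call a map between the vertex sets of two of our paths *faithful* if it is internal and nondecreasing, and sends left vertices to left ones and right vertices to right ones. Let $i\preceq j$. Then
$$\varphi(x)=\text{the tail of }v_i(S[x])$$
is a faithful map from $Q_j$ to $Q_i$.

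There is also a faithful map in the opposite direction. For $y\in Q_i$, let $\psi(y)$ be the first $x$ with $\varphi(x)\ge y$, or the last vertex of $Q_j$ if there is none. If $y$ is right, so is $\psi(y)$. If $y$ is left, then every right $x$ satisfies $\varphi(x)\ge y$. As the predecessor of a right vertex is right, $\psi(y)$ must be left.

Fix $j_a\in J_a$. By composition we obtain faithful maps $\varphi_j$ from $Q_{j_a}$ to $Q_j$ for all $j\in J_a$. For $y\in Q_{j_a}$ put
$$S_a(y)=S_a\cap\Big(S_0\cup\bigcup_{j\in J_a}S[\varphi_j(y)]\Big).$$
This is an internal nondecreasing chain of cuts between $S_0$ and $S_a$. We have $\rho(S_a(y))=\emptyset$ for left $y$, and $\rho(S_a(y))=J_a$ for right $y$.

*Step 5: a cut with $\rho=J$ and no red cycle.* Let $z_j$ be the tail of $v_j(S_0)$. For fixed $a$, consider the following finitely many internal conditions on $y$, where $i,j$ range over $J$:

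- $S_a(y)$ contains a red cycle;
- $S_a(y)$ contains a walk from $z_i$ to $z_j$;
- $S_a(y)$ contains a red walk from $z_i$ to $z_j$.

For each condition that holds somewhere, mark the first $y$ at which it holds. Choose a right vertex $y_a$ strictly before all marked right vertices. Every condition that holds at $y_a$ then holds at a left vertex. By (5), it is witnessed by a small walk. In particular, $S_a(y_a)$ contains no red cycle.

Put $S=\bigcup_a S_a(y_a)$, so that $\rho(S)=J$. Suppose that $S$ contains a red cycle. This cycle meets at least two of the sets $S_a\setminus S_0$, and therefore it visits and leaves $S_0$. Split it at the tails of the arcs by which it leaves $S_0$. We obtain at most $|J|$ walks between vertices $z_j$, each contained in a single $S_a(y_a)$. Replace each of them by a small walk with the same ends, choosing it red if the original walk is red. The result is a small red closed walk, which is impossible.

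Hence a red cycle avoiding the arcs $v_j(S)$, $j\in J$, is disjoint from $S$. For $j\in J$, the part of $Q_j$ inside $S$ belongs to $U_j$, so the cycle does not belong to $U_j$. By (1), it belongs to some $U_k$ with $k\notin J$. This contradicts (2). ∎

Theorem 1 also holds when red vertices and sets $V_i$ of vertices are prescribed instead of arcs. To see this, replace each vertex by a path of two arcs. The first arc represents the vertex in the sets $V_i$, and the second carries its colour.

We say that a trajectory *contains* a vector if it contains all its entries.

**Property 5.** *Let $T$ be the family of common bases of two matroids. Let $t\in T$, let $V_1,\dots,V_q$ be nonempty subsets of $t$, and let $R\subseteq N_m\setminus t$. If every $v\in V_1\times\dots\times V_q$ is contained in a trajectory meeting $R$, then at most $h(q)$ trajectories meeting $R$ suffice for all $v$.*

*Proof.* Colour the vertices of $R$ red in $D_t$. If $t'$ contains $v$ and meets $R$, then Property 4 with $C=t\triangle t'$ gives a red cycle avoiding $v$. By Theorem 1, at most $h(q)$ red cycles serve for all $v$. For each of them, with vertex set $C$, Property 4 gives a trajectory that meets $R$ and contains $t\setminus C$. ∎

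## 4. The problem with the Pareto principle of optimality

**Theorem 2.** *Let $n\ge4$ and $r=\lfloor n/4\rfloor$. Then*
$$\binom{4r}{2r}\binom{3r}{r}\le g^1_P(n)<\binom{2n}{n}.$$
*The upper bound holds for all $n\ge1$.*

The left-hand side is $108^{\,n/4-o(n)}$, and $108^{1/4}>3.22$. So on a matroid the worst-case number of guards is exponential in $n$, however large the ground set is.

*Proof.* Upper bound. Let $t$ be a non-optimal trajectory of a stable problem. Let $t^*$ cover $v\in B(t)$, and put $I=I(t,t^*)$. Choose $x_i\in N_i(t^*)$ for $i\notin I$. The set
$$\{v_i:i\in I\}\cup\{x_i:i\notin I\}\subseteq t^*$$
is independent. Extend it to a base $t'$ by elements of $t$. Then $f(t',A)\le f(t^*,A)$, and equality holds because $t^*$ is optimal. Thus $t'$ is optimal, covers $v$, and satisfies
$$|t\setminus t'|\le n-|I(t,t')|.\tag{6}$$

Choose an inclusion-minimal set $G$ of trajectories satisfying (6) that covers $B(t)$. Fix $I$, and let $t^1,\dots,t^s$ be the members of $G$ with $I(t,t^a)=I$. Each $t^a$ covers a vector $v^a$ that no other member covers. The sets $X_a=\{v^a_i:i\in I\}$ and $Y_a=t\setminus t^a$ satisfy the hypothesis of Property 3, so
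$$s\le\binom{n}{|I|}.\tag{7}$$
Summing over $I\ne N_n$ and using Property 1, we get $\gamma(t)\le\sum_{q<n}\binom nq^2<\binom{2n}{n}$.

Lower bound. By Property 2 we may assume $n=4r$. Take disjoint sets $t$ and $X=\{x_1,\dots,x_n\}$ with $|t|=3r$. Let the bases be the $3r$-element subsets of $t\cup X$ with at most $2r$ elements in $X$. Row $i$ of $A$ has 0 at $x_i$, 1 on $t$ and 2 elsewhere. For a base $b$, the value $f_i(b,A)$ is 0 if $x_i\in b$ and 1 otherwise. So $b$ is efficient if and only if $|b\cap X|=2r$.

To prove stability, let $|b\cap X|=s<2r$ and $v\in B(b)$. Define the load of $y\in b\cap t$ as the number of indices $i$ with $v_i=y$. The total load of these $3r-s$ elements is $4r-s$.

Let $Y$ consist of $2r-s$ elements of least load. Its total load is at most $2r-s$. Otherwise some element of $Y$, and hence each of the other $r$ elements, would have load at least 2, and the total would exceed $4r-s$. Replace $Y$ by $2r-s$ elements of $X\setminus b$, including every $x_i$ with $v_i\in Y$. The resulting base is efficient and covers $v$. So the problem is stable.

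Finally, let $t^*$ be any efficient base. Define $v\in B(t)$ by mapping the $2r$ indices $i$ with $x_i\in t^*$ bijectively onto $t\setminus t^*$, and the other $2r$ indices two-to-one onto $t\cap t^*$. An efficient base $t'$ covering $v$ contains $x_i$ whenever $v_i\in t\setminus t'$. Hence the $2r$ elements of $t\setminus t'$ have total load at most $2r$, which forces $t'=t^*$. Thus all $\binom{4r}{2r}\binom{3r}{r}$ efficient bases are needed to guard $t$. ∎

**Theorem 3.** *We have $g^2_P(2)=4$. Moreover, $g^2_P(n)=\infty$ for $n\ge3$, and $g^3_P(n)=\infty$ for $n\ge2$.*

So on two matroids the Pareto principle admits a bound independent of $m$ only for at most two criteria.

*Proof.* The lower bounds follow from Examples 1–3 below and Property 2. It remains to show that $g^2_P(2)\le4$.

Let $t$ be an inefficient trajectory of a stable bicriteria problem. If an efficient trajectory is better than $t$ in both criteria, then $\gamma(t)=1$. Otherwise the efficient trajectories dominating $t$ form two classes $G_1$ and $G_2$, where $I(t,t^*)=\{i\}$ for $t^*\in G_i$.

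For some $i$, every element of $N_i(t)$ lies in a member of $G_i$, since otherwise a vector $(v_1,v_2)\in B(t)$ would not be covered. Say $i=1$. The members of $G_1$ are efficient and have the same first criterion. So they have a common vector of values $(f_1(t,A),c)$, where $c<f_2(t,A)$.

Apply Property 5 with $V_1=N_1(t)$ and $R=\{j:a_{2j}=c\}$. We obtain at most four trajectories meeting $R$ whose union contains $V_1$. Discard those that miss $V_1$. The others have values at most $(f_1(t,A),c)$, and hence exactly these values. They belong to $G_1$ and guard $t$. ∎

## 5. The problem with the lexicographic principle of optimality

**Theorem 4.** *For every $n\ge1$, $g^1_L(n)=\binom{n}{\lfloor n/2\rfloor}$.*

The worst trajectories are those that are optimal in the first half of the criteria.

*Proof.* The argument leading to (7) applies to the lexicographic principle without change. Now only the set $I=\{1,\dots,q(t)\}$ occurs, so $\gamma(t)\le\binom{n}{q(t)}$.

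For the lower bound put $q=\lfloor n/2\rfloor$. Take the uniform matroid of rank $n$ on $t\cup\{x_{q+1},\dots,x_n\}$, where $|t|=n$ and the $x_i$ are new elements. Each row $i\le q$ has zeros on $t$, and each row $i>q$ has a zero at $x_i$. All other entries are 1.

Any choice of one zero from each row lies in a base, so the problem is stable by Property 1. The optimal bases consist of all the $x_i$ and $q$ elements of $t$. Every $q$-element subset of $t$ therefore needs its own guard, and $\gamma(t)=\binom nq$. ∎

**Theorem 5.** *For every $n\ge2$,*
$$g^2_L(n)\le h(1)h(2)\cdots h(n-1)<\infty .$$
*Moreover, $g^2_L(2)=4$, and $g^3_L(n)=\infty$ for $n\ge2$.*

In contrast to Theorem 3, a bound independent of $m$ exists on two matroids for any number of criteria.

*Proof.* Consider a stable problem on two matroids. Let $(c_1,\dots,c_n)$ be its optimal vector of values, and put $E_i=\{j:a_{ij}=c_i\}$. By induction on $q$, a trajectory $t$ belongs to $L^n_q(A)$ if and only if it meets each of $E_1,\dots,E_q$. In that case $N_i(t)=t\cap E_i$ for $i\le q$. Put
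$$B_q(t)=(t\cap E_1)\times\dots\times(t\cap E_q).$$

We prove the following by downward induction on $q\ge1$: for each $t\in L^n_q(A)$ there are at most $h(q)\cdots h(n-1)$ optimal trajectories such that every $v\in B_q(t)$ is contained in one of them. For $q=n$, take $t$ itself. For $q<n$ there are two cases.

Case 1: $t\cap E_{q+1}\ne\emptyset$. Then $t\in L^n_{q+1}(A)$, and every vector of $B_q(t)$ extends to a vector of $B_{q+1}(t)$. The induction hypothesis applies.

Case 2: $t\cap E_{q+1}=\emptyset$. Then $q(t)=q$. By stability and Property 1, every $v\in B_q(t)$ is contained in an optimal trajectory, and this trajectory meets $E_{q+1}$. By Property 5, at most $h(q)$ trajectories $t^1,\dots,t^s$ meeting $E_{q+1}$ suffice for all $v$.

We may assume that each $t^a$ contains a vector of $B_q(t)$, and then $t^a\in L^n_{q+1}(A)$. Every $v\in B_q(t)$ extends to a vector of some $B_{q+1}(t^a)$. Applying the induction hypothesis to each $t^a$ completes the step.

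Property 1 now gives the required bound when $q(t)\ge1$. When $q(t)=0$, one guard suffices. In particular, $g^2_L(2)\le4$. The lower bounds follow from Examples 1 and 3 and Property 2. ∎

## 6. Corollaries

Taking every $V_i$ to be the whole vertex set in the vertex form of Theorem 1, we obtain the following.

**Corollary 1.** *Let $R$ be a set of vertices of a finite digraph. If every family of at most $h(q)$ directed cycles meeting $R$ can be hit by at most $q$ vertices, then all directed cycles meeting $R$ can be hit by at most $q$ vertices.*

For $q=1$ four cycles suffice. Kosaraju's number three does not extend to prescribed sets $R$. To see this, take the digraph of Example 1, subdivide the arcs $(1,2)$ and $(3,4)$, and let $R$ consist of the two new vertices.

Emelichev et al. (2012, Corollaries 5 and 6) give two conditions for lexicographic stability in terms of a single optimal trajectory $t^*$ for each $t\in L_1^n(A)$. The necessary one requires that $t^*$ meet $t$. The sufficient one requires that $t^*$ contain all the sets $N_i(t)$, $i\le q(t)$. On one or two matroids, the sufficient condition is necessary up to a factor that depends only on $n$.

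**Corollary 2.** *Let $Z^n_L(A)$ be a stable problem on the common bases of $k\le2$ matroids. For every non-optimal $t\in L^n_1(A)$ there is $t^*\in L^n(A)$ such that*
$$\prod_{i\le q(t)}\frac{|N_i(t)\cap t^*|}{|N_i(t)|}\ge\frac1{g^k_L(n)} .$$

Indeed, the product is the proportion of $B(t)$ covered by $t^*$, and at most $g^k_L(n)$ trajectories cover all of $B(t)$. Example 3 shows that no such bound exists for three matroids.

## 7. Examples

In Examples 1, 2 and 4 the trajectories are assignments. We are given a digraph with a loop at every vertex, and a trajectory is a set of arcs with exactly one arc leaving and one arc entering each vertex. These sets are the common bases of two partition matroids. The trajectory consisting of all loops is denoted by $t$.

In Examples 1 and 3 we use a consequence of Property 1. Suppose that $A$ has two rows with entries 0 and 1, that some trajectory has values $(0,0)$, and that every element with a zero entry lies in such a trajectory. Then the problem is stable under both principles.

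**Example 1.** *Two matroids, $n=2$, both principles.* Take the digraph on $N_4$ with all loops and all arcs except $(2,1)$ and $(4,3)$. Row 1 has zeros on the loops, and row 2 has zeros on $(1,2)$ and $(3,4)$. All other entries are 1.

Every cycle through $(1,2)$ or $(3,4)$ has at least three vertices. So the optimal trajectories are the triangles $123$, $124$, $341$ and $342$, each together with the remaining loop. The problem is stable. Each optimal trajectory contains just one loop, and hence $\gamma(t)=4$.

**Example 2.** *Two matroids, $n=3$, Pareto principle.* The vertices are $1,\dots,s+4$. Besides the loops and the arcs $(i,i+1)$, there are the arcs
$$x_j=(j,1),\quad 2\le j\le s+1,\qquad\qquad y_k=(s+4,k),\quad 4\le k\le s+3.$$
Row 1 has 0 on the loops at $3,\dots,s+2$ and 1 elsewhere. Row 2 has $-j$ at $x_j$ and 0 elsewhere. Row 3 has $k-s-4$ at $y_k$ and 0 elsewhere.

The only cycle through $x_j$ has vertices $1,\dots,j$, and the only cycle through $y_k$ has vertices $k,\dots,s+4$. A trajectory is therefore determined by a choice of at most one $x_j$ and at most one $y_k$, with $j<k$ if both are present. It is efficient if and only if both are present and $k-j\le2$. Let $t^i$, $3\le i\le s+2$, be the trajectory with $x_{i-1}$ and $y_{i+1}$.

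Let $b$ be inefficient and $v\in B(b)$. Then $f_1(b,A)=0$, so $v_1$ is the loop at some $i\in\{3,\dots,s+2\}$. The trajectory $t^i$ dominates $b$ and contains $v_1$. If it ties with $b$ in criterion 2 or 3, then it has the same arc $x_j$ or $y_k$, respectively. Thus $t^i$ covers $v$, and the problem is stable.

The efficient trajectories dominating $t$ are the $t^i$, and each of them has only one loop. Hence $\gamma(t)=s$, which is arbitrarily large.

**Example 3.** *Three matroids, $n=2$, both principles.* Take elements $\alpha_i,\beta_i,u_i,w_i$, with indices modulo $s\ge2$. The three matroids are as follows.

- A base of the first has one element from each pair $\{\alpha_i,\beta_i\}$ and each pair $\{u_i,w_i\}$.
- A base of the second has one element from each pair $\{\beta_i,\alpha_{i+1}\}$ and each pair $\{u_i,w_i\}$.
- A base of the third is any $2s$-element set with at most $s+1$ elements among all the $\beta_i$ and $u_i$.

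A common base contains either all the $\alpha_i$ or all the $\beta_i$. In the latter case it contains at most one $u_i$, and any one is possible. Let row 1 have zeros on the $u_i$, let row 2 have a zero at $\beta_1$, and let all other entries be 1. The problem is stable, and the trajectory consisting of all $\alpha_i$ and all $u_i$ needs $s$ guards.

**Example 4.** *In Theorem 5 it is not enough to assume that the given trajectory is guarded.* Let $\ell=4s+1$, and take vertices $z,a_1,\dots,a_\ell,b_1,\dots,b_\ell$. Join consecutive vertices $a_i$ in both directions, and likewise consecutive vertices $b_i$. Add all arcs $(a_k,b_k)$ and the arcs $(z,a_1)$, $(z,a_\ell)$, $(b_1,z)$, $(b_\ell,z)$. The matrix has four rows, with all entries 1 except for the following zeros:

- row 1: the loops at $a_i$, $i\equiv2\pmod4$;
- row 2: the loops at $b_j$, $j\equiv0\pmod4$;
- row 3: $(z,a_1)$ and $(b_1,z)$;
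- row 4: $(z,a_\ell)$ and $(b_\ell,z)$.

In a lexicographically optimal trajectory, the cycle through $z$ is either $z,a_1,\dots,a_k,b_k,\dots,b_\ell$ or $z,a_\ell,\dots,a_k,b_k,\dots,b_1$. It avoids $a_i$ and $b_j$ exactly when $j<k<i$ or $i<k<j$, respectively. So $L^4(A)$ guards $t$. However, the $s$ pairs $(i,j)=(4r-2,4r)$, $r\in N_s$, need different guards.

## 8. Conclusions

In a stable minimin problem, a non-optimal trajectory may be kept out only by several optimal trajectories acting together. For the common bases of matroids we have determined exactly when their number is bounded in terms of the number $n\ge2$ of criteria. It is always bounded for one matroid. For two matroids it is bounded under the lexicographic principle, and under the Pareto principle only if $n=2$. For three matroids it is unbounded under both principles.

Two quantitative questions remain open. The proof of Theorem 1 uses compactness, so it gives no explicit value of $h(q)$ for $q\ge2$, and hence no explicit bound on $g^2_L(n)$ for $n\ge3$. Also, the exponential growth rate of $g^1_P(n)$ is located only between $108^{1/4}$ and 4.
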